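# A Short Proof of the Unique Sharp Local Minimum Theorem in $\ell_1$-minimization Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a complete reference dictionary $D^*\in\mathbb R^{K\times K}$ from noiseless random signals by $\ell_1$-minimization. Wang, Wu and Yu proved that, up to signs and order of the atoms, no dictionary other than $D^*$ can be a sharp local minimum of the expected objective. We prove their theorem by differentiating along one explicit curve, obtained by stretching the reference atoms at different rates. The objective is differentiable along this curve, so at a sharp minimum the curve has zero velocity. This forces every atom to be a reference atom. The same construction gives their asymptotic theorem in a stronger form, without empirical process theory: with probability one, every spurious sharp local minimum $D$ of the $n$-sample objective has sharpness at most $\|D^{-1}\|_2^2\max_i\|x^{(i)}\|_2/n$.

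**Keywords:** dictionary learning, $\ell_1$-minimization, global identifiability, sharp local minimum

## 1. Introduction

Dictionary learning looks for a set of vectors, called atoms, in which observed signals have sparse representations (Olshausen and Field, 1996). In the complete noiseless model, a signal is $x=D^*\alpha$, where the reference dictionary $D^*$ is invertible and $\alpha$ is a sparse random vector. A standard estimator minimizes the average of $\|D^{-1}x\|_1$ over dictionaries $D$ with unit columns. This problem is not convex, so one needs a way to tell $D^*$ from the other local minima.

Gribonval and Schnass (2010) gave conditions for $D^*$ to be a local minimum. Geng et al. (2011) treated overcomplete dictionaries, and Wu and Yu (2018) found a sufficient and almost necessary condition in the complete case. Global guarantees have been obtained for other formulations, based on linear programming (Spielman et al., 2012), optimization over the sphere (Sun et al., 2017) and matrix volume (Hu and Huang, 2023).

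For the $\ell_1$ problem itself, Wang, Wu and Yu (2020), cited below as WWY, showed that $D^*$ need not be a global minimum. Their main theorem says that it is nevertheless the only possible *sharp* local minimum. Theirs is the only earlier proof we know, and our comparisons refer to its arXiv version. It has three stages:

1. A first-order inequality for sharp minima is taken from their local theory. It rests on a decomposition of $D^{-1}D^*$, the inverse function theorem on the manifold of dictionaries, and a two-sided estimate of the objective.
2. This inequality is converted into a rank condition on the signals at which a given coordinate of $D^{-1}x$ vanishes.
3. A dimension count shows that every spurious dictionary violates the rank condition.

For finite samples, they add a VC-dimension bound and a uniform law of large numbers.

The present proof differs in two respects. First, it replaces the three stages with one derivative of a function of one real variable. The perturbation is generated by a fixed matrix, the same for every candidate dictionary, and dominated convergence is the only analytic tool. Second, it handles finite samples by leaving out one observation. This gives a probability-one statement for every sample size.

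The theorem and its no-cancellation assumption are due to WWY, as is the observation that this assumption controls the zeros of $D^{-1}x$. We also borrow three familiar ideas. Nonsmooth objectives are often smooth along perturbations that preserve their zero pattern (Lewis, 2002). Column norms can be moved into the objective by rescaling (Bach et al., 2008). A mixing matrix can be identified as the eigenbasis of a matrix with distinct eigenvalues (Cardoso, 1989).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The Appendix contains complete proofs, which use no result from the papers cited.

## 2. Preliminaries

We write $A_k$ for the $k$-th column of a matrix $A$, and $\|A\|_F$ and $\|A\|_2$ for its Frobenius and spectral norms. Let $\mathbb B$ be the set of invertible real $K\times K$ matrices whose columns have Euclidean norm one. Fix $D^*\in\mathbb B$. For a signal $x=D^*\alpha$ and independent copies $x^{(i)}=D^*\alpha^{(i)}$, the population and sample objectives on $\mathbb B$ are

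$$
L(D)=\mathbb E\|D^{-1}x\|_1,\qquad L_n(D)=\frac1n\sum_{i=1}^n\|D^{-1}x^{(i)}\|_1 .
$$

**Definition (Sharp local minimum).** A dictionary $D\in\mathbb B$ is a *sharp local minimum* of $F:\mathbb B\to\mathbb R$, with *sharpness* $\epsilon>0$, if

$$
F(D')-F(D)\ge\epsilon\|D'-D\|_F+o(\|D'-D\|_F)\qquad\text{as }D'\to D\text{ in }\mathbb B .
$$

A *sign-permutation* of $D$ is obtained by reordering its columns and changing some of their signs. This operation preserves $L$, $L_n$ and Frobenius distances, so it preserves sharp local minima.

### 2.1 Assumptions and models

The following is Assumption II of WWY.

**Assumption (No cancellation).** For each fixed $c\in\mathbb R^K$, almost surely

$$
\sum_{l=1}^K c_l\alpha_l=0\quad\Longrightarrow\quad c_l\alpha_l=0\ \text{ for every }l. \tag{NC}
$$

**Remarks:** (1) The assumption holds if $\alpha_l=\xi_lz_l$, where $z$ has a density on $\mathbb R^K$ and $\xi\in\{0,1\}^K$ is independent of $z$. Indeed, given $\xi$, either every $c_l\xi_l$ is zero, or the sum is a nonzero linear form in $z$ and vanishes with probability zero. This covers the Bernoulli type and exact sparse models of WWY, including non-negative coefficients.

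(2) For the population problem we assume $\mathbb E\|\alpha\|_1<\infty$. Nothing is lost, since otherwise $L$ is identically infinite.

## 3. Main Theoretical Results

We treat uniqueness first, since its proof does not depend on the local theory.

### 3.1 Global identifiability

**Theorem 1 (Unique sharp local minimum; WWY).** *Assume (NC) and $\mathbb E\|\alpha\|_1<\infty$. Every sharp local minimum of $L$ on $\mathbb B$ is a sign-permutation of $D^*$. Hence either $D^*$ is the unique sharp local minimum up to sign-permutation, or $L$ has no sharp local minimum.*

**Remarks:** The proof uses the matrix

$$
S=D^*\,\mathrm{diag}(1,2,\dots,K)\,(D^*)^{-1},
$$

whose unit eigenvectors are exactly $\pm D^*_1,\dots,\pm D^*_K$. Replacing $D$ by $(I+tS)^{-1}D$ has the same effect on $D^{-1}x$ as replacing each $\alpha_l$ by $(1+tl)\alpha_l$. By (NC), a vanishing coordinate of $D^{-1}x$ is a sum of vanishing terms, so it stays zero. The objective therefore has no corner along this curve. At a sharp minimum, this is possible only if the directions of the atoms do not move to first order, that is, only if the atoms are eigenvectors of $S$.

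**Theorem 2 (Finite samples).** *Assume (NC), and let $R=\max_{i\le n}\|x^{(i)}\|_2$. With probability one, the following holds for all $D\in\mathbb B$ simultaneously. If $D$ is a sharp local minimum of $L_n$ with sharpness*

$$
\epsilon>\frac{\|D^{-1}\|_2^2\,R}{n},
$$

*then $D$ is a sign-permutation of $D^*$.*

**Remarks:** Suppose $\|\alpha\|_\infty\le C$, and fix $\epsilon,\rho>0$. Consider the event that $L_n$ has a sharp local minimum $D$, not a sign-permutation of $D^*$, with sharpness at least $\epsilon$ and $\|D^{-1}\|_2\le\rho$. The asymptotic theorem of WWY says that its probability tends to zero when $K\ln K/n\to0$. Since the atoms have unit norm, $R\le CK$. Theorem 2 therefore shows that the probability *equals* zero as soon as $n>\rho^2CK/\epsilon$.

### 3.2 Local identifiability

A separate result of WWY decides which alternative of Theorem 1 occurs. We include it for completeness. It is not used in proving Theorems 1 and 2.

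Let $K\ge2$ and $M=(D^*)^TD^*$. For matrices $H$ with zero diagonal, put

$$
N(H)=\sum_k\mathbb E\big[|(H\alpha)_k|\,\mathbf 1(\alpha_k=0)\big].
$$

Assumption I of WWY is that $N(H)\ge c_\alpha\|H\|_F$ for all such $H$ and some $c_\alpha>0$. Under this assumption, define

$$
B_{kj}=\mathbb E[\alpha_j\,\mathrm{sign}(\alpha_k)]-M_{jk}\,\mathbb E|\alpha_j|,\qquad
\gamma=\max_{H}\frac{\mathrm{tr}(B^TH)}{N(H)},
$$

where the maximum is over nonzero $H$ with zero diagonal.

**Proposition 3 (Local identifiability).** *Suppose $\mathbb E\|\alpha\|_1<\infty$ and Assumption I holds. If $\gamma<1$, then $D^*$ is a sharp local minimum of $L$ with sharpness $c_\alpha(1-\gamma)/\|D^*\|_2$. If $\gamma\ge1$, it is not a sharp local minimum. If $\gamma>1$, it is not a local minimum.*

**Remarks:** The proof is the first-order calculation of WWY, carried out in an explicit chart. Their sharpness constant has the larger denominator $\sqrt2\|D^*\|_2^2$.

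## 4. Conclusions and future work

Uniqueness of the sharp local minimum follows from an invariance: rescaling the reference coefficients almost surely preserves the zeros of the representation in any fixed dictionary. Only the sign-permutations of $D^*$ are unmoved by this rescaling, so only they can be sharp minima. The argument uses completeness, because the atoms of an overcomplete dictionary cannot all be stretched independently by a linear map. That case, like the noisy case, needs a further idea.

## References

F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

J.-F. Cardoso. Source separation using higher order moments. In *Proceedings of ICASSP*, 1989.

Q. Geng, H. Wang and J. Wright. On the local correctness of $\ell^1$-minimization for dictionary learning. arXiv:1101.5672, 2011.

R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Transactions on Information Theory*, 56(7):3523–3539, 2010.

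J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In *Advances in Neural Information Processing Systems 36*, 2023.

A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13(3):702–725, 2002.

B. A. Olshausen and D. J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature*, 381:607–609, 1996.

D. A. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. In *Conference on Learning Theory*, 2012.

J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I: overview and the geometric picture. *IEEE Transactions on Information Theory*, 63(2):853–884, 2017.

Y. Wang, S. Wu and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *Journal of Machine Learning Research*, 21(63):1–52, 2020. Preprint arXiv:1902.08380, 2019.

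S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. *Journal of Machine Learning Research*, 18(168):1–56, 2018.

## Appendix: Proofs

### Proof of Theorem 1

Let $D$ be a sharp local minimum, let $q_k^T$ be the $k$-th row of $D^{-1}$, and take $A=S$. For small $|t|$, normalize the columns of $(I+tA)^{-1}D$:

$$
D_k(t)=\frac{(I+tA)^{-1}D_k}{r_k(t)},\qquad r_k(t)=\|(I+tA)^{-1}D_k\|_2 . \tag{1}
$$

This is a smooth curve in $\mathbb B$ with $D(0)=D$ and $r_k(0)=1$. The $k$-th row of $D(t)^{-1}$ is $r_k(t)\,q_k^T(I+tA)$. So the objective along the curve, and the velocity $\dot D$ at $t=0$, are given by

$$
L(D(t))=\sum_k r_k(t)\,\mathbb E\big|q_k^Tx+t\,q_k^TAx\big|,\qquad
\dot D_k=-AD_k-r_k'(0)D_k . \tag{2}
$$

Fix $k$ and put $c_l=q_k^TD_l^*$. Then $q_k^Tx=\sum_l c_l\alpha_l$ and $q_k^TSx=\sum_l l\,c_l\alpha_l$. By (NC), almost surely

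$$
q_k^Tx=0\quad\Longrightarrow\quad q_k^TSx=0 . \tag{3}
$$

The function $t\mapsto|a+tb|$ is differentiable at $0$ unless $a=0\ne b$, and its difference quotients are bounded by $|b|$. By (3) and dominated convergence, $L(D(t))$ is differentiable at $0$. It has a local minimum there, so $L(D(t))-L(D)=o(t)$. Sharpness then forces $\dot D=0$.

By (2), each $D_k$ is a unit eigenvector of $S$, hence equals $\pm D_l^*$ for some $l$. Since $D$ is invertible, no $l$ occurs twice. ∎

### Proof of Theorem 2

We show that (3) holds at every sample. The argument following (3) then applies to the empirical distribution and proves the theorem.

*Step 1: an event of probability one.* For $J\subseteq\{1,\dots,n\}$, consider the span of $\{x^{(j)}:j\in J\}$. If it is a hyperplane, let $w_J$ be its unit normal with first nonzero entry positive. Otherwise let $w_J=0$. For $i\notin J$, the vector $w_J$ is independent of $\alpha^{(i)}$. Conditioning on $w_J$ and applying (NC) as in (3), we find that almost surely

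$$
w_J^Tx^{(i)}=0\quad\Longrightarrow\quad w_J^TSx^{(i)}=0 . \tag{4}
$$

There are finitely many pairs $(i,J)$ with $i\notin J$, so with probability one (4) holds for all of them. We work on this event, which does not depend on any candidate dictionary.

*Step 2: leaving out one sample.* Let $D$ have sharpness $\epsilon>\rho^2R/n$, where $\rho=\|D^{-1}\|_2$, and let $q_k^T$ be the rows of $D^{-1}$. Fix $i$ and $k$, and put

$$
J=\{j\ne i:\ q_k^Tx^{(j)}=0\}.
$$

We claim that $\{x^{(j)}:j\in J\}$ spans the hyperplane $q_k^\perp$. Then $q_k$ is a nonzero multiple of $w_J$, and (4) gives (3) at $x^{(i)}$, as required. (The claim is a leave-one-out form of the rank condition of WWY, and the curve used below is their one-row update.)

Suppose the claim fails. These samples then span at most $K-2$ dimensions, so some unit vector $v$ is orthogonal to all of them and to $D_k$. Formulas (1) and (2) are valid for any matrix $A$ and for the empirical distribution. Apply them with $A=D_kv^T$, for which $q_k^TA=v^T$ and $q_m^TA=0$ when $m\ne k$.

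By the choice of $v$, every term

$$
\tfrac1n\,r_m(t)\,\big|q_m^Tx^{(j)}+t\,q_m^TAx^{(j)}\big|
$$

of $L_n(D(t))$ is differentiable at $0$, except possibly the one with $(m,j)=(k,i)$. If that term is not differentiable, it equals $|t|\,|v^Tx^{(i)}|/n+o(t)$. Hence, for some $a\in\mathbb R$,

$$
L_n(D(t))-L_n(D)\le at+\frac Rn|t|+o(t).
$$

Letting $t\to0$ from a side on which $at\le0$, sharpness gives $\epsilon\|\dot D\|_F\le R/n$.

On the other hand, $AD_k=0$ implies $r_k\equiv1$, and $q_k^TD_m=0$ for $m\ne k$. Thus (2) gives $q_k^T\dot D=-v^TD$, and

$$
1=\|v\|_2=\|q_k^T\dot D\,D^{-1}\|_2\le\rho^2\|\dot D\|_F .
$$

Therefore $\epsilon\le\rho^2R/n$, a contradiction. ∎

### Proof of Proposition 3

For small $H$ with zero diagonal, let $D^H$ be the matrix $D^*(I-H)$ with its columns normalized. Every $D\in\mathbb B$ near $D^*$ has this form, with $\|H\|_F=O(\|D-D^*\|_F)$: one recovers $I-H$ by dividing each column of $(D^*)^{-1}D$ by its diagonal entry. The derivative of $u\mapsto u/\|u\|_2$ at a unit vector is an orthogonal projection, so

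$$
\|D^H-D^*\|_F\le\|D^*\|_2\|H\|_F+O(\|H\|_F^2). \tag{5}
$$

The $j$-th column of $D^*(I-H)$ has norm $s_j=1-\sum_kM_{jk}H_{kj}+O(\|H\|_F^2)$, and

$$
L(D^H)=\sum_k s_k\,\mathbb E|\alpha_k+(H\alpha)_k|+O(\|H\|_F^2).
$$

For real $a$ and $u$,

$$
0\le|a+u|-|a|-u\,\mathrm{sign}(a)-|u|\mathbf 1(a=0)\le2|u|\,\mathbf 1(0<|a|<|u|).
$$

Take $a=\alpha_k$ and $u=(H\alpha)_k$. Since $|u|\le\|H\|_F\|\alpha\|_2$, dominated convergence shows that the right side has expectation $o(\|H\|_F)$. Collecting first-order terms gives

$$
L(D^H)-L(D^*)=N(H)+\mathrm{tr}(B^TH)+o(\|H\|_F). \tag{6}
$$

If $\gamma<1$, then $N(H)+\mathrm{tr}(B^TH)\ge c_\alpha(1-\gamma)\|H\|_F$, and (5) gives the stated sharpness.

If $\gamma\ge1$, let $H_0$ attain the maximum defining $\gamma$, and take $H=-tH_0$ with $t\downarrow0$. Then $\|D^H-D^*\|_F$ is of exact order $t$, while (6) equals $t(1-\gamma)N(H_0)+o(t)$. This rules out sharpness, and for $\gamma>1$ it rules out local minimality. ∎
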